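# RITA: Roll-In Design for Inference-Time Alignment with Nearly Instance-Optimal Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference-time alignment steers a frozen language model with guidance learned from feedback. For linear Bradley–Terry preferences, the guarantee for PITA (Bobbili et al., 2025) is regret of order $\sqrt K$ after $K$ comparisons, multiplied by an all-policy coverage coefficient. Other work on KL-regularized learning gives logarithmic regret, with worst-case constants. We introduce RITA, which uses the queries and policies of PITA but selects its roll-ins by experimental design and replaces the likelihood fit. On every instance, at every sample size and for every regularization strength $\eta$, RITA competes with the best roll-in rule for that instance. It needs no coverage assumption and no burn-in. For a fixed reward scale and query format, the worst-case regret in dimension $d$ is $\widetilde O(\min\{d\sqrt K,\ d/\eta\})$. After a warm-up, the coefficient of $\log K$ is optimal on each instance, among all adaptive algorithms, up to a factor $O(\log(d\log K/\delta))$, where $\delta$ is the failure probability.

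## 1 Introduction

A large language model (LLM) can be aligned without changing its weights, by tilting its next-token probabilities with a soft value function. PITA (Bobbili et al., 2025) learns this tilt from preferences. It *rolls in* to a prefix, lets the reference model finish the text, and asks whether the result beats the greedy continuation.

For rewards $\langle\theta^\star,\Phi\rangle$ with $\|\Phi\|\le L$ and $\|\theta^\star\|\le B$, Theorem 2 of that paper bounds the cumulative regret by

$$
C\sum_{k=1}^K\sqrt{\frac{d+\log(1/\delta)}{\gamma_0^2\,n_k}+\lambda B^2}\ \sup_\pi\big\|\mathbb E_\pi\Phi\big\|_{(\Sigma_{\mathcal D}+\lambda I)^{-1}} .\tag{1}
$$

Here $n_k$ counts comparisons, $\Sigma_{\mathcal D}$ is their second-moment matrix, and $\gamma_0=e^{-\Theta(LB)}$ bounds the slope of the logistic function from below.

The last factor in (1) is assumed to be bounded. Yet it depends on the roll-ins, which the learner chooses. This raises the question of how well the *best* roll-in rule performs, and whether a learner can match it without knowing $\theta^\star$. Worst-case rates do not answer this question. On a single instance, on-policy sampling and uniform exploration can both lose a factor of order $d$.

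In this work we introduce **RITA: Roll-In Design for Inference-Time Alignment**. We score a roll-in rule by the expected increase of the optimal soft value when $\theta^\star$ is perturbed by Gaussian noise, with covariance the inverse information of the rule. Theorem 1 bounds the regret of RITA by the best such score. It recovers (1) for the best roll-in rule, and it implies both a coverage-free logarithmic bound that is linear in $d$ and an instance-dependent bound that can be much smaller. Theorem 2 gives corresponding lower bounds.

The main technical step is an estimator for binary preferences whose error in any prescribed seminorm is controlled by a Gaussian width at every sample size.

## 2 Related Work

The analysis of PITA builds on Zhu et al. (2023) and Zhou et al. (2025). For KL-regularized objectives with reward feedback, H. Zhao et al. (2025) prove logarithmic regret, and Foster et al. (2025) prove a $1/\varepsilon$ sample complexity. Both bounds scale as $d^2/\eta$ for linear classes. With preferences, greedy sampling has polylogarithmic regret at the price of a factor $e^{O(1/\eta)}$ (Wu et al., 2025; Wang et al., 2026) or of feature coverage (Lee et al., 2026). Kim et al. (2026) remove coverage through a G-optimal design.

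Two works are closest to ours. Han et al. (2026) show that a trace criterion governs upper and lower bounds on the regularized optimality gap under an i.i.d. comparison design. Our benchmark reduces to such a criterion for large samples. Katz-Samuels et al. (2020) introduced elimination with designs that minimize a Gaussian width, for best-arm identification from real-valued rewards. The outer loop of RITA is theirs. Our contributions are the soft-value benchmark, the estimator that attains it from binary labels without burn-in, and the resulting bounds. Appendix A gives further attributions.

## 3 Preliminaries

**Guided LLMs:** Prompts $x$ follow a known distribution $\rho$ with finite support. A completion $y$ consists of $T$ tokens from a finite vocabulary, padded if necessary. All policies are supported within the reference model $\pi_{\rm ref}$.

The known features $\Phi(x,y)\in\mathbb R^d$ vanish at the greedy completion of $x$. After rescaling and passing to a subspace, we may assume that they span $\mathbb R^d$ and that $\|\Phi(x,y)-\Phi(x,y')\|\le1$. Expectations and KL divergences include the average over $\rho$. Put

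$$
\mu_\pi=\mathbb E_\pi\Phi,\qquad \mathrm{Cov}_\pi=\mathbb E_x\,\mathrm{Cov}_{y\sim\pi(\cdot|x)}\Phi,\qquad J_\theta(\pi)=\langle\theta,\mu_\pi\rangle-\eta\,\mathrm{KL}(\pi\|\pi_{\rm ref}).
$$

The maximizer of $J_\theta$ is $\pi_\theta\propto\pi_{\rm ref}\,e^{\langle\theta,\Phi\rangle/\eta}$, which is the policy produced by exact soft-$Q$ guidance. Its value is

$$
V(\theta)=\eta\,\mathbb E_x\log\mathbb E_{\pi_{\rm ref}(\cdot|x)}e^{\langle\theta,\Phi\rangle/\eta}.
$$

We abbreviate the subscript $\pi_\theta$ to $\theta$. The function $V$ is convex, with gradient $\mu_\theta$ and Hessian $\mathrm{Cov}_\theta/\eta\succ0$.

**Regret:** Define $\mathrm{Reg}_\theta(\pi)=V(\theta)-J_\theta(\pi)=\eta\,\mathrm{KL}(\pi\|\pi_\theta)$, and omit the subscript when $\theta=\theta^\star$. Adding the regret with the two parameters exchanged gives

$$
\mathrm{Reg}_\theta(\pi_{\theta'})\le\langle\theta-\theta',\mu_\theta-\mu_{\theta'}\rangle\le\|\theta-\theta'\|.\tag{2}
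$$

This is the true loss of the deployed policy. The proof of (1) treats the predicted value $V(\theta_k)$ instead, but by (2) its argument also bounds the true loss, up to a factor two. As in that paper, queries are not charged regret. We count one comparison per iteration, so $n_k=k$.

**Preference queries:** A query produces two completions of a prompt drawn from $\rho$, with feature difference $\varphi$. Its label is an independent Bernoulli variable with mean $\sigma(\langle\theta^\star,\varphi\rangle)$, where $\sigma$ is the logistic function. Three formats are of interest.

* **(F1)** The learner chooses a prefix. A continuation sampled from $\pi_{\rm ref}$ is compared with the greedy continuation. This is the query in PITA's algorithm.
* **(F2)** The learner may also fix the first token of the sampled continuation. This comparison defines PITA's $Q$-function.
* **(F3)** The learner chooses a whole completion, which is compared with the greedy one.

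A *design* is the law $\nu$ of $\varphi$ under a randomized roll-in rule, and $\mathcal N$ is the set of available designs. Write $\Sigma(\nu)=\mathbb E_\nu\varphi\varphi^\top$. Our theorems hold for any compact convex set $\mathcal N$ of laws on a finite subset of the unit ball, provided some $\Sigma(\nu)$ is invertible. All three formats qualify.

For a known compact parameter set $\Theta$, let

$$
w(\varphi)=\min_{\theta\in\Theta}\sigma'(\langle\theta,\varphi\rangle),\qquad\gamma=\min_\varphi w(\varphi),\qquad F(\nu)=\mathbb E_\nu\big[w(\varphi)\varphi\varphi^\top\big]\succeq\gamma\Sigma(\nu).
$$

The Fisher information $F_\theta(\nu)$ is defined in the same way, with $\sigma'(\langle\theta,\varphi\rangle)$ in place of $w(\varphi)$. An optimization over designs that involves an inverse ranges over those for which the inverse exists.

Throughout, $g\sim N(0,I_d)$, and $C,c,C_0$ are positive absolute constants.

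## 4 RITA: Roll-In Design for Inference-Time Alignment

**The smoothed value gap:** For $H\succ0$ and $t>0$, define

$$
W_\theta(H)=\mathbb E\,V(\theta+H^{-1/2}g)-V(\theta),\qquad W^\star_t=\inf_{\nu\in\mathcal N}W_{\theta^\star}\big(tF(\nu)\big).
$$

If the posterior of the parameter were $N(\theta,H^{-1})$, the smallest possible expected regret would be exactly $W_\theta(H)$. Thus $W_t^\star$ scores $t$ comparisons from a design chosen with knowledge of $\theta^\star$.

A set of policies $\Pi$ defines the seminorm $N_\Pi(u)=\sup_{\pi,\pi'\in\Pi}\langle\mu_\pi-\mu_{\pi'},u\rangle$.

**Lemma 1.** *Let $H\succ0$ and $W=W_{\theta^\star}(H)$.*

*(a) If every policy in $\Pi$ has regret at most $\varepsilon$, then $\mathbb E N_\Pi(H^{-1/2}g)\le2\varepsilon+2W$.*

*(b) $W\le\sqrt d\,\sup_\pi\|\mu_\pi-\mu_{\theta^\star}\|_{H^{-1}}$.*

*(c) $W\le\sup_\pi\operatorname{tr}(H^{-1}\mathrm{Cov}_\pi)/(2\eta)$.*

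*(d) If $\|\Phi(x,y)-\Phi(x,y')\|^2_{H^{-1}}\le2\eta^2$ for all $x,y,y'$, then $W\le\operatorname{tr}(H^{-1}\mathrm{Cov}_{\theta^\star})/\eta$.*

The proof is in Appendix B. Part (a) makes the benchmark usable. Its right side depends on $\theta^\star$, but the learner can minimize its left side.

### 4.1 Algorithm

RITA keeps a set of surviving policies and halves the bound on their regret in each phase. For a seminorm $N$, and with $H=nF(\nu)+\lambda I$, define

$$
\mathrm{err}(N,n,\nu,\lambda)=C_0S\Big(\mathbb E N(H^{-1/2}g)+\sqrt\lambda\max_{\|b\|\le1}N(H^{-1/2}b)\Big).
$$

Here $S$ bounds the diameter of $\Theta$, and $C_0$ is the constant of Lemma 2 below.

> **Algorithm 1 (RITA).** Start with $\Pi_0=\{\pi_\theta:\theta\in\Theta\}$. For $j=0,1,2,\dots$:
>
> 1. Set $\varepsilon_j=2^{-j}S$, $\delta_j=\frac{\delta}{(j+1)(j+2)}$ and $\lambda_j=S^2+\log(2d/\delta_j)$.
> 2. Find the least integer $m_j\ge1$ such that $\mathrm{err}(N_{\Pi_j},m_j,\nu,\lambda)\le\varepsilon_j/4$ for some $\nu\in\mathcal N$ and $\lambda\ge\lambda_j$.
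> 3. Collect $m_j$ fresh comparisons from this $\nu$. Meanwhile, deploy any policy in $\Pi_j$.
> 4. Compute $\hat\theta$ from these comparisons by (3), using $N_{\Pi_j}$ and this $\lambda$.
> 5. Set $\Pi_{j+1}=\{\pi\in\Pi_j:J_{\hat\theta}(\pi)\ge\max_{\pi'\in\Pi_j}J_{\hat\theta}(\pi')-\varepsilon_j/4\}$.

Step 2 is feasible because some $F(\nu)$ is invertible. Every deployed policy has the form $\pi_\theta$, so decoding is the same as in the analysis of PITA.

## 5 Theoretical Results on RITA Performance

We make one assumption beyond the model of Section 3. Proofs are in Appendices C and D.

**Assumption 1.** *The parameter $\theta^\star$ belongs to $\Theta$, and $\Theta$ has diameter at most $S$, where $S\ge1$.*

The setting of Bobbili et al. satisfies this with $S=\max\{1,4LB\}$ and $\gamma\ge\gamma_0=\sigma'(2LB)$. Their coverage assumption is not used.

### 5.1 Preference Modeling in RITA

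Given labelled comparisons $(\varphi_i,o_i)_{i\le n}$, put $w_i=w(\varphi_i)$ and $G=\lambda I+\sum_iw_i\varphi_i\varphi_i^\top$. Let

$$
a_i(\theta,\theta')=\int_0^1\sigma'\big(\langle(1-s)\theta+s\theta',\varphi_i\rangle\big)\,ds
$$

be the secant slope of the link between two parameters.

**Secant estimation.** Define

$$
U(\theta,\theta')=G^{-1}\sum_{i=1}^n\frac{w_i\,\big(o_i-\sigma(\langle\theta,\varphi_i\rangle)\big)}{a_i(\theta,\theta')}\,\varphi_i,\qquad\hat\theta\in\arg\min_{\theta\in\Theta}\max_{\theta'\in\Theta}N\big(U(\theta,\theta')\big).\tag{3}
$$

Continuity and compactness ensure that the extrema exist. Dividing by the secant linearizes the link exactly, so there is no Taylor remainder that would require a burn-in.

**Lemma 2.** *There is an absolute constant $C_0$ with the following property. Fix a seminorm $N$, a design $\nu$, an integer $n\ge1$, and $\lambda\ge S^2+\log(2d/\delta)$. Under Assumption 1, the estimator (3) computed from $n$ independent comparisons drawn from $\nu$ satisfies*

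$$
N(\hat\theta-\theta^\star)\le\mathrm{err}(N,n,\nu,\lambda)
$$

*with probability at least $1-\delta$.*

### 5.2 Regret Bound

Let $\pi^k$ be the policy deployed at iteration $k$. For a sufficiently large absolute constant $C$, set

$$
\ell=\log\frac{3d\log(3K)}\delta,\qquad\Lambda=CS^2(S^2+\ell),
$$

$$
\mathcal B_k=CS\inf_{\nu\in\mathcal N,\ \lambda>0}\ \sqrt{\frac{d+S^2+\ell}{\gamma k}+\lambda}\ \ \sup_{\theta\in\Theta}\|\mu_\theta\|_{(\Sigma(\nu)+\lambda I)^{-1}}.
$$

**Theorem 1.** *Let $\eta>0$ and $\delta\in(0,1)$. Under Assumption 1, with probability at least $1-\delta$, for all $K\ge1$,*

$$
\boxed{\ \sum_{k=1}^K\mathrm{Reg}(\pi^k)\le3S+2\sum_{k=1}^K\min\big\{S,\ \mathcal B_k,\ W^\star_{k/\Lambda}\big\}\ }
$$

*and $\mathrm{Reg}(\pi^K)\le\max\{S/K,\ W^\star_{K/(2\Lambda\log_2(2K))}\}$.*

Consider the setting of (1) with $LB\ge1$. Since $S^4\le C/\gamma_0$, the term $\mathcal B_k$ is at most a constant times the $k$-th summand of (1). In this comparison $\Sigma_{\mathcal D}$ is replaced by the population matrix of *any* roll-in rule, and $\delta$ by $\delta/\log(3K)$. The improvement comes from the term $W^\star$.

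To state its worst-case size, let $p_{\min}$ be the least positive next-token probability of $\pi_{\rm ref}$. Put $\kappa=T^2/p_{\min}$ for (F1), $\kappa=4T^2$ for (F2), and $\kappa=1$ for (F3).

**Corollary 1 (no coverage).** *On the event of Theorem 1,*

$$
\sum_{k=1}^K\mathrm{Reg}(\pi^k)\le3S+\min\Big\{8d\sqrt{\frac{\kappa\Lambda K}\gamma},\ \frac{\kappa\Lambda d\,(1+\log K)}{\gamma\eta}\Big\}.
$$

For the instance-dependent bound, define

$$
\mathcal I=\min_\nu\operatorname{tr}\big(F(\nu)^{-1}\mathrm{Cov}_{\theta^\star}\big),\qquad\mathcal I^\star(\theta)=\min_\nu\operatorname{tr}\big(F_\theta(\nu)^{-1}\mathrm{Cov}_\theta\big),
$$

$$
\mathcal G=\min_\nu\max_{x,y,y'}\|\Phi(x,y)-\Phi(x,y')\|^2_{F(\nu)^{-1}}.
$$

**Corollary 2 (instance-dependent rate).** *We have $W_t^\star\le2\mathcal I/(\eta t)$ for $t\ge\mathcal G/\eta^2$. On the event of Theorem 1,*

$$
\sum_{k=1}^K\mathrm{Reg}(\pi^k)\le3S+\frac{C\Lambda}\eta\Big(\mathcal I\log(3K)+\mathcal G\log(e+S/\eta)\Big).
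$$

*Moreover, there is a warm-up of length $n_0$, independent of $K$ and $\eta$, after which RITA achieves, with probability at least $1-\delta$,*

$$
\sum_{k=1}^K\mathrm{Reg}(\pi^k)\le Sn_0+3+\frac{C\ell}\eta\Big(\mathcal I^\star(\theta^\star)\log(3K)+\mathcal G\log(e+1/\eta)\Big).\tag{4}
$$

The coefficient of $\log(3K)$ in (4) contains neither $S$ nor $\gamma$.

### 5.3 Lower Bounds

**Theorem 2.** *Fix any features, reference model, prompt distribution and design set as in Section 3.*

*(i) (Adaptive algorithms.) Let $\theta$ be uniform on a ball in $\Theta$ with center $\theta_0$ and radius $0<r\le\min\{1,\eta\}$. There is $n_1$ such that, for all $n\ge n_1$, every policy $\hat\pi$ computed from $n$ adaptively designed comparisons satisfies*

$$
\mathbb E\,\mathrm{Reg}_\theta(\hat\pi)\ge\frac{c\,\mathcal I^\star(\theta_0)}{\eta n}.
$$

*(ii) (Fixed roll-ins, uniformly in $\eta$.) Suppose that $\Theta$ contains the unit ball about $\theta_0$, and that $a:=\lambda_{\min}(n\Sigma(\nu))\ge d$. Every policy $\hat\pi$ computed from $n$ independent comparisons drawn from $\nu$ satisfies*

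$$
\sup_{\|\theta-\theta_0\|\le1}\mathbb E\,\mathrm{Reg}_\theta(\hat\pi)\ge\tfrac14W_{\theta_0}\big(Cn\Sigma(\nu)\big)-2e^{-a}.
$$

The prior in (i) does not depend on $n$. Summing over $n$ therefore gives expected cumulative regret at least $(c-o(1))\,\mathcal I^\star(\theta_0)\log K/\eta$. On that ball, $\mathcal I^\star(\theta)$ is within a factor $e^2$ of $\mathcal I^\star(\theta_0)$. Hence the leading term of (4) is locally optimal up to the factor $O(\ell)$.

Part (ii) shows that the smoothed value gap remains a lower bound for fixed designs when $\eta$ is too small for a quadratic approximation of $V$.

## 6 Evaluation on Examples

We report no experiments. Three calculations illustrate the bounds.

**A rare completion:** Take two tokens, a uniform reference model, and $\Phi$ the indicator of one non-greedy completion. Unguided rollouts have $\Sigma(\nu)=2^{-T}$. Corollary 1 applies in PITA's own format (F1) with $\kappa=2T^2$.

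**A factor $d$ over standard designs:** Take one prompt, format (F3), the unit ball as $\Theta$, and $\theta^\star=0$. The greedy completion is $y_0$, and $\Phi(y_j)=e_j/2$ for $1\le j\le d$. The reference probabilities are $p_1=1/4$ and $p_j=1/(4d^2)$ for $j\ge2$. Querying $y_j$ with probability $\nu_j$ gives

$$
\operatorname{tr}\big(F_0(\nu)^{-1}\mathrm{Cov}_0\big)=4\sum_{j=1}^d\frac{p_j(1-p_j)}{\nu_j}.
$$

This is at least $3d$ for on-policy sampling and at least $3d/4$ for the uniform, G-optimal design. By Theorem 2(i) with $\mathcal N=\{\nu\}$, both designs have local regret $\Omega(d/(\eta n))$ for large $n$, whatever the estimator.

For $\nu_j\propto\sqrt{p_j}$, the trace is at most $4$. Also $\mathcal G=O(d)$. For $\eta\le1$, the policy of RITA at iteration $n$ thus has regret $\widetilde O(1/(\eta n))$ once $n$ exceeds $d/\eta^2$ by logarithmic factors.

**The worst case:** Take $d$ equally likely prompts. Prompt $j$ has two equally likely completions, with features $0$ and $e_j$. Then $\mathrm{Cov}_0=I/(4d)$ and $\operatorname{tr}F_0(\nu)\le1/4$, so $\mathcal I^\star(0)\ge d$. The order $d\log K/\eta$ in Corollary 1 is therefore necessary.

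## 7 Conclusion

Designed roll-ins remove the coverage assumption from the regret analysis of preference-guided decoding. They give one bound, valid for all $K$ and $\eta$, that contains the slow rate, a logarithmic rate linear in $d$, and a nearly optimal instance-dependent rate.

The result has limitations. It concerns a modified algorithm, which needs the prompt distribution and exact expectations under $\pi_{\rm ref}$. We give no efficient implementation of the design step or of (3). Without the warm-up, the upper and lower bounds differ by factors involving $\Lambda$ and $1/\gamma$. Optimality against all adaptive algorithms is proved only for large samples.

## Appendix A. Additional Related Work

**Regularized learning:** Ji et al. (2026) obtain nearly minimax regret for multi-armed bandits with rewards. Q. Zhao et al. (2026) prove fast offline rates that multiply single-policy coverage by metric entropy. In the online regret bounds of Section 2, the deployed policy also generates the data. That protocol is more restrictive than the one studied here, and we make no claim about it.

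**Experimental design:** The determinant argument in Corollary 1 is that of Kiefer and Wolfowitz (1960). Chaudhuri et al. (2015) attain trace-optimal rates for likelihood estimation with a pilot stage, an idea we use in (4). Jun et al. (2021) run elimination with logistic feedback after a burn-in of order $d^2/\gamma$.

**Proof techniques:** The selection rule (3) is a minimum-distance estimator in the spirit of Yatracos (1985). Its analysis combines a Fourier representation, as in Barron (1993), with the Gaussian change of measure familiar from PAC-Bayesian bounds (Catoni and Giulini, 2017). Theorem 2(i) uses Assouad's hypercube method.

## Appendix B. Proofs of Base Results

### B.1 Standard Tools

We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

**Gaussian comparison.** If $0\preceq A\preceq A'$ and $f$ is convex, then $\mathbb Ef(A^{1/2}g)\le\mathbb Ef(A'^{1/2}g)$. To see this, add an independent Gaussian and apply Jensen's inequality. In particular, $W_t^\star$ is nonincreasing in $t$.

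**Gaussian seminorms.** For a seminorm $M$, let $r(M)=\max_{\|b\|\le1}M(b)$. For $q\ge1$,

$$
r(M)\le\sqrt{\pi/2}\ \mathbb EM(g),\qquad\|M(g)\|_q\le\mathbb EM(g)+C\sqrt q\,r(M).\tag{5}
$$

The first inequality follows by conditioning on $\langle g,b\rangle$. The second is Gaussian concentration for Lipschitz functions.

**Matrix exponential moments.** For symmetric matrices, with $A$ fixed and $X$ random, Tropp (2012, Corollary 3.3) gives $\mathbb E\operatorname{tr}e^{A+X}\le\operatorname{tr}e^{A+\log\mathbb Ee^X}$. Let the matrices $0\preceq X_i\preceq I$ and the scalars $s_i$ be mutually independent. Iterating this inequality, and using $e^{sx}\le1+(e^s-1)x$ on $[0,1]$, we obtain

$$
\mathbb E\operatorname{tr}\exp\Big(A+\sum_is_iX_i\Big)\le\operatorname{tr}\exp\Big(A+\sum_i(\mathbb Ee^{s_i}-1)\,\mathbb EX_i\Big).\tag{6}
$$

### B.2 Proof of Lemma 1

Let $Z=H^{-1/2}g$ and

$$
D(u)=V(\theta^\star+u)-V(\theta^\star)-\langle\mu_{\theta^\star},u\rangle=\max_\pi\big\{\langle\mu_\pi-\mu_{\theta^\star},u\rangle-\mathrm{Reg}(\pi)\big\}.
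$$

Then $W=\mathbb ED(Z)$. Under the hypothesis of (a), $N_\Pi(u)\le2\varepsilon+D(u)+D(-u)$, which proves (a). Dropping the regret from the maximum and using $\mathbb E\|g\|\le\sqrt d$ proves (b).

Gaussian integration by parts gives

$$
\frac d{ds}\mathbb EV(\theta^\star+\sqrt sZ)=\frac1{2\eta}\mathbb E\operatorname{tr}\big(H^{-1}\mathrm{Cov}_{\theta^\star+\sqrt sZ}\big).
$$

Integrating over $s\in[0,1]$ proves (c).

For (d), let $\bar\Phi=\Phi-\mathbb E_{\pi_{\theta^\star}}[\Phi\mid x]$, so that $\|\bar\Phi\|_{H^{-1}}^2\le2\eta^2$. We have $D(u)=\eta\,\mathbb E_x\log\mathbb E_{\pi_{\theta^\star}(\cdot|x)}e^{\langle u,\bar\Phi\rangle/\eta}$. Since $\log z\le z-1$, and $e^v-1\le2v$ on $[0,1]$,

$$
W\le\eta\,\mathbb E_{\pi_{\theta^\star}}\Big[e^{\|\bar\Phi\|^2_{H^{-1}}/(2\eta^2)}-1\Big]\le\frac1\eta\,\mathbb E_{\pi_{\theta^\star}}\|\bar\Phi\|_{H^{-1}}^2.\qquad\blacksquare
$$

## Appendix C. Convergence of RITA

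### C.1 Bounding the Estimation Error

We prove Lemma 2. Until Step 5, condition on $\varphi_1,\dots,\varphi_n$. Put

$$
M(v)=N(G^{-1/2}v),\qquad\mathfrak m=\mathbb EM(g)+\sqrt\lambda\,r(M),\qquad\Xi=\max_{\theta'\in\Theta}N\big(U(\theta^\star,\theta')\big).
$$

**Step 1: exact linearization.** The secant slopes are symmetric in their arguments, so

$$
U(\theta^\star,\hat\theta)-U(\hat\theta,\theta^\star)=G^{-1}\sum_iw_i\varphi_i\varphi_i^\top(\hat\theta-\theta^\star)=(I-\lambda G^{-1})(\hat\theta-\theta^\star).
$$

Both terms on the left have seminorm at most $\Xi$, the second by the minimality of $\hat\theta$. Also $\|\lambda G^{-1/2}(\hat\theta-\theta^\star)\|\le S\sqrt\lambda$. Hence

$$
N(\hat\theta-\theta^\star)\le2\Xi+S\mathfrak m.\tag{7}
$$

Let $p_i=\sigma(\langle\theta^\star,\varphi_i\rangle)$, $v_i=p_i(1-p_i)$, $\xi_i=o_i-p_i$ and $b_i=(w_i/v_i)G^{-1/2}\varphi_i$. Because $w_i\le v_i$,

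$$
\|b_i\|^2\le1/\lambda,\qquad\sum_iv_ib_ib_i^\top\preceq I.\tag{8}
$$

For $p=\sigma(z)$ we have the identity

$$
\sigma(z+t)-\sigma(z)=\frac{p(1-p)(e^t-1)}{1+p(e^t-1)}.
$$

With $t_i=\langle\theta'-\theta^\star,\varphi_i\rangle\in[-S,S]$, it yields

$$
G^{1/2}U(\theta^\star,\theta')=\sum_i\xi_i\Big(\frac{t_i}{e^{t_i}-1}+p_it_i\Big)b_i.\tag{9}
$$

**Step 2: fixed multipliers.** We claim that, for deterministic $c_i\in[-1,1]$ and $q\ge\lambda$,

$$
\Big\|M\Big(\sum_i\xi_ic_ib_i\Big)\Big\|_q\le C\,\frac q\lambda\,\mathfrak m.\tag{10}
$$

Let $o_i'$ be independent copies of the labels, and put $D_i=|o_i-o_i'|$. By Jensen's inequality, replacing $\xi_i$ by $o_i-o_i'$ can only increase the left side. The variable $o_i-o_i'$ is distributed as $D_i$ times an independent random sign. A second application of Jensen's inequality replaces the signs by standard Gaussians, at the cost of a factor $\sqrt{\pi/2}$.

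Given $(D_i)$, the resulting vector is Gaussian with covariance at most $RI$, where $R=\|\sum_iD_ib_ib_i^\top\|_{\rm op}$. By Gaussian comparison, the left side of (10) is at most $\sqrt{\pi/2}\,\|R\|_q^{1/2}\|M(g)\|_q$.

Apply (6) with $X_i=\lambda D_ib_ib_i^\top$, $s_i=1$ and $A=0$. Using (8), $\mathbb ED_i=2v_i$ and $d\le e^\lambda$, we get

$$
\mathbb Ee^{\lambda R}\le d\,e^{2(e-1)\lambda}\le e^{5\lambda}.
$$

Thus $\mathbb P(R>5+t/\lambda)\le e^{-t}$, and $\|R\|_q\le5+q/\lambda\le6q/\lambda$. By (5), $\|M(g)\|_q\le C\sqrt{q/\lambda}\,\mathfrak m$. This proves (10).

**Step 3: a Fourier representation.** Let $f_0(t)$ be either $t/(e^t-1)$ or $t$. In both cases $|f_0(t)|\le1+|t|$, the first derivative is bounded, and the derivatives of orders two to four are integrable.

Fix a smooth function $\chi$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Put $f(t)=\chi(t/S)f_0(t)$. The product rule gives

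$$
\int|f|\le CS^2,\qquad\int|f''|\le C,\qquad\int|f^{(4)}|\le C.
$$

Hence $|\hat f(\omega)|\le C\min\{S^2,\omega^{-2},\omega^{-4}\}$. Fourier inversion provides an amplitude $A(\omega)\ge0$ and a phase $\vartheta(\omega)$ with

$$
f_0(t)=\int A(\omega)\cos(\omega t+\vartheta(\omega))\,d\omega\quad(|t|\le S),\qquad\int A(\omega)(1+\omega^2)\,d\omega\le CS.\tag{11}
$$

**Step 4: uniformity in $\theta'$.** Take $\alpha_i=1$ for the first choice of $f_0$, and $\alpha_i=p_i$ for the second. For $z\in\mathbb R^d$ define

$$
c_i(\omega,z)=\alpha_i\,e^{(\|\varphi_i\|^2-1)/2}\cos\big(\langle z,\varphi_i\rangle+\vartheta(\omega)\big)\in[-1,1],
$$

and let $X(\omega,z)=M(\sum_i\xi_ic_i(\omega,z)b_i)$. For $\|\Delta\|\le S$, the Gaussian characteristic function gives

$$
\sqrt e\ \mathbb E_{z\sim N(\omega\Delta,I)}\,c_i(\omega,z)=\alpha_i\cos\big(\omega\langle\Delta,\varphi_i\rangle+\vartheta(\omega)\big).
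$$

By (11) and the triangle inequality,

$$
M\Big(\sum_i\xi_i\alpha_if_0(\langle\Delta,\varphi_i\rangle)b_i\Big)\le\sqrt e\int A(\omega)\,\mathbb E_{z\sim N(\omega\Delta,I)}X(\omega,z)\,d\omega.\tag{12}
$$

Set $q_\omega=1+\lambda(1+\omega^2)$ and $Y_\omega=(\mathbb E_{z\sim N(0,I)}X(\omega,z)^{q_\omega})^{1/q_\omega}$. In the norm conjugate to $L^{q_\omega}$, the density of $N(\omega\Delta,I)$ relative to $N(0,I)$ has size

$$
\exp\Big(\frac{\omega^2\|\Delta\|^2}{2(q_\omega-1)}\Big)\le\sqrt e,
$$

because $\lambda\ge S^2$. Hölder's inequality bounds the right side of (12) by $e\int A(\omega)Y_\omega\,d\omega$, which does not depend on $\Delta$.

Now take norms over the labels. Fubini's theorem and (10) give

$$
\|Y_\omega\|_\lambda\le\|Y_\omega\|_{q_\omega}\le C(1+\omega^2)\,\mathfrak m.
$$

Minkowski's inequality, (9) and (11) then give $\|\Xi\|_\lambda\le CS\mathfrak m$. By Markov's inequality, $\Xi\le eCS\mathfrak m$ except with probability $e^{-\lambda}\le\delta/2$.

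**Step 5: the random design.** Apply (6) with $X_i=4w_i\varphi_i\varphi_i^\top$, $s_i=-1$ and $A=\frac12\sum_i\mathbb EX_i$. Its right side is at most $d$. So, except with probability $de^{-\lambda}\le\delta/2$,

$$
4(G-\lambda I)\succeq2nF(\nu)-\lambda I.
$$

This implies $G\succeq H/2$ for $H=nF(\nu)+\lambda I$. By Gaussian comparison and inclusion of ellipsoids, $\mathfrak m$ is at most $\sqrt2$ times the bracket in the definition of $\mathrm{err}$. Substituting into (7) finishes the proof. $\blacksquare$

### C.2 Proof of Theorem 1

**Elimination is correct.** Apply Lemma 2 in each phase, conditionally on the past. Since $\sum_j\delta_j=\delta$, with probability at least $1-\delta$ we have $N_{\Pi_j}(\hat\theta-\theta^\star)\le\varepsilon_j/4$ in every phase. Work on this event.

We show by induction that $\pi_{\theta^\star}\in\Pi_j$ and that every policy in $\Pi_j$ has regret at most $\varepsilon_j$. For $j=0$ this follows from (2). In phase $j$, each difference of values within $\Pi_j$ is estimated to accuracy $\varepsilon_j/4$. Hence $\pi_{\theta^\star}$ survives, and every survivor has regret at most $\varepsilon_j/4+\varepsilon_j/4=\varepsilon_{j+1}$.

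**Phases are short.** Fix $K$ and let $j\le J:=\lceil\log_2K\rceil$, so that $\lambda_j\le C(S^2+\ell)$. Put $\beta_k=\min\{\mathcal B_k,W^\star_{k/\Lambda}\}$. We claim that, for every integer $k\ge1$,

$$
\beta_k\le\varepsilon_j\quad\Longrightarrow\quad m_j\le k.\tag{13}
$$

Suppose first that $W^\star_{k/\Lambda}\le\varepsilon_j$. Choose $\nu$ with $W_{\theta^\star}(kF(\nu)/\Lambda)\le2\varepsilon_j$. For $H=kF(\nu)+\lambda_jI$, Lemma 1(a), homogeneity and Gaussian comparison give

$$
\mathbb EN_{\Pi_j}(H^{-1/2}g)\le6\varepsilon_j/\sqrt\Lambda.
$$

By the first inequality in (5) and the choice of $\Lambda$,

$$
\mathrm{err}(N_{\Pi_j},k,\nu,\lambda_j)\le18\,C_0S\sqrt{\lambda_j/\Lambda}\ \varepsilon_j\le\varepsilon_j/4.
$$

Suppose next that $\mathcal B_k\le\varepsilon_j$. For any $\nu$ and $\lambda'>0$, the choice $\lambda=\lambda_j+\gamma k\lambda'$ gives $kF(\nu)+\lambda I\succeq\gamma k(\Sigma(\nu)+\lambda'I)$. Since $N_{\Pi_j}(u)\le2\sup_{\theta\in\Theta}|\langle\mu_\theta,u\rangle|$,

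$$
\mathrm{err}(N_{\Pi_j},k,\nu,\lambda)\le2C_0S\,\frac{\sqrt d+\sqrt\lambda}{\sqrt{\gamma k}}\ \sup_{\theta\in\Theta}\|\mu_\theta\|_{(\Sigma(\nu)+\lambda'I)^{-1}}.
$$

The infimum of the right side is at most $\mathcal B_k/8$ when the constant in $\mathcal B_k$ is large enough. This proves (13).

**Summation.** By (13), every $k<m_j$ has $\beta_k>\varepsilon_j$. So phase $j\le J$ occupies at most $1+\#\{k\le K:\beta_k>\varepsilon_j\}$ of the first $K$ iterations. Later phases contribute regret at most $K\varepsilon_J\le S$ in total. The cumulative regret is therefore at most

$$
S+\sum_j\varepsilon_j+\sum_{k=1}^K\sum_j\varepsilon_j\mathbf 1\{\varepsilon_j<\beta_k\}\le3S+2\sum_{k=1}^K\min\{S,\beta_k\}.
$$

**The last iterate.** Let iteration $K$ lie in phase $j$. If $j\ge\log_2K$, then $\varepsilon_j\le S/K$. The same holds if $m_0=\dots=m_j=1$, since then $K=j+1$.

Otherwise, the longest phase $i\le j$ has $m_i\ge2$ and $m_i-1\ge K/(2\log_2(2K))$. By (13), $\varepsilon_j\le\varepsilon_i<W^\star_{(m_i-1)/\Lambda}$. Monotonicity of $W^\star$ completes the proof. $\blacksquare$

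### C.3 Proof of Corollary 1

We first show that every policy $\pi$ satisfies $\mathrm{Cov}_\pi\preceq\kappa\Sigma(\nu)$ for some $\nu\in\mathcal N$. In (F3), submit a sample of $\pi$.

For the other formats, let $s_t$ be the prefix after $t$ tokens. Fix $u\in\mathbb R^d$ and put $h(s)=\mathbb E_{\pi_{\rm ref}}[\langle u,\Phi\rangle\mid s]$. Telescoping and Cauchy–Schwarz give

$$
u^\top\mathrm{Cov}_\pi u\le T\sum_{t=0}^{T-1}\mathbb E_\pi\big(h(s_{t+1})-h(s_t)\big)^2.
$$

Roll in with $\pi$ to a uniformly random time. In (F1), each squared increment is at most

$$
p_{\min}^{-1}\operatorname{Var}_{\pi_{\rm ref}}(\langle u,\Phi\rangle\mid s_t)\le p_{\min}^{-1}\,\mathbb E[\langle u,\varphi\rangle^2\mid s_t].
$$

In (F2), force the next token of $\pi$ with probability $1/2$. The increment is the difference between the means of $\langle u,\varphi\rangle$ under the forced and unforced queries. Its square is therefore at most four times the second moment under their mixture. This gives the stated values of $\kappa$.

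Let $\nu_0$ maximize $\log\det\Sigma(\nu)$. First-order optimality gives $\operatorname{tr}(\Sigma(\nu_0)^{-1}\Sigma(\nu))\le d$ for all $\nu$. Hence $\operatorname{tr}(F(\nu_0)^{-1}\mathrm{Cov}_\pi)\le\kappa d/\gamma$ for every $\pi$. Moreover,

$$
(\mu_\pi-\mu_{\pi'})(\mu_\pi-\mu_{\pi'})^\top\preceq4\,\mathrm{Cov}_{(\pi+\pi')/2}.
$$

Parts (b) and (c) of Lemma 1 now give

$$
W_t^\star\le\min\Big\{2d\sqrt{\frac\kappa{\gamma t}},\ \frac{\kappa d}{2\gamma\eta t}\Big\}.
$$

Summing in Theorem 1 proves the corollary. $\blacksquare$

### C.4 Proof of Corollary 2

Mix the designs that attain $\mathcal I$ and $\mathcal G$ in equal parts. For $t\ge\mathcal G/\eta^2$, Lemma 1(d) applies to this mixture and gives $W_t^\star\le2\mathcal I/(\eta t)$.

For every $t$, Lemma 1(c) gives $W_t^\star\le\mathcal G/(2\eta t)$. The terms with $k<\Lambda\mathcal G/\eta^2$ in the sum of Theorem 1 therefore add up to at most

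$$
\int_0^{\Lambda\mathcal G/\eta^2}\min\Big\{S,\frac{\Lambda\mathcal G}{2\eta x}\Big\}dx\le\frac{\Lambda\mathcal G}{2\eta}\Big(1+\log_+\frac{2S}\eta\Big).
$$

This proves the first regret bound.

For the warm-up, apply Lemma 2 with the Euclidean norm, failure probability $\delta/2$, and any design with $F(\nu)\succ0$. Taking

$$
n_0=\Big\lceil\frac{CS^2\,(d+S^2+\log(1/\delta))}{\lambda_{\min}(F(\nu))}\Big\rceil
$$

gives $\|\hat\theta-\theta^\star\|\le1/2$. Deploying any member of $\Pi_0$ meanwhile costs at most $Sn_0$.

Then run RITA with failure probability $\delta/2$ on $\{\theta\in\Theta:\|\theta-\hat\theta\|\le1/2\}$. This set satisfies Assumption 1 with $S=1$. Since $|(\log\sigma')'|\le1$, its information matrices dominate $F_{\theta^\star}(\nu)/e$. They also dominate the original $F(\nu)$. The first bound now gives (4). $\blacksquare$

## Appendix D. Proof of Theorem 2

### D.1 Adaptive Algorithms

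On the ball, $\pi_\theta/\pi_{\theta_0}$ and $\sigma'(\langle\theta,\varphi\rangle)/\sigma'(\langle\theta_0,\varphi\rangle)$ both lie in $[1/e,e]$. This also gives the comparability of $\mathcal I^\star$ stated in Section 5.3.

Let $\mathsf h^2(\pi,\pi')=\mathbb E_x\sum_y(\sqrt\pi-\sqrt{\pi'})^2$, which is at most $\mathrm{KL}(\pi\|\pi')$. The inequality $|\sqrt p-\sqrt{p'}|\ge\frac12\sqrt{\min(p,p')}\,|\log(p/p')|$ shows that, on the ball,

$$
\mathsf h^2(\pi_\theta,\pi_{\theta'})\ge\frac1{4e}\,\mathbb E_{\pi_{\theta_0}}\log^2\frac{\pi_\theta}{\pi_{\theta'}}\ge\frac{\|\theta-\theta'\|^2_{\mathrm{Cov}_{\theta_0}}}{4e\eta^2}.\tag{14}
$$

Write $\mathcal I^\star=\mathcal I^\star(\theta_0)$, and let $\bar F$ be the Fisher matrix of a design attaining it. Let $(\zeta_j,e_j)$ be orthonormal eigenpairs of $\bar F^{-1/2}\mathrm{Cov}_{\theta_0}\bar F^{-1/2}$, and put $u_j=\bar F^{-1/2}e_j$. Then $\sum_j\zeta_j=\mathcal I^\star$. First-order optimality of the design gives, for every $\nu\in\mathcal N$,

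$$
\sum_j\zeta_j\,u_j^\top F_{\theta_0}(\nu)u_j=\operatorname{tr}\big(\bar F^{-1}\mathrm{Cov}_{\theta_0}\bar F^{-1}F_{\theta_0}(\nu)\big)\le\mathcal I^\star.\tag{15}
$$

Fix a center $\bar\theta$ within distance $r(1-\frac1{2d})$ of $\theta_0$. For $s\in\{\pm1\}^d$, put

$$
\theta_s=\bar\theta+\frac1{4\sqrt n}\sum_js_ju_j.
$$

For $n\ge n_1:=d^3/(r^2\lambda_{\min}(\bar F))$, all these points lie in the ball. Let $\pi_{\theta_{\hat s}}$ be the vertex policy nearest to $\hat\pi$ in $\mathsf h$. The triangle inequality and (14) give

$$
\mathrm{Reg}_{\theta_s}(\hat\pi)\ge\frac\eta4\,\mathsf h^2(\pi_{\theta_{\hat s}},\pi_{\theta_s})\ge\frac1{64e\,\eta n}\sum_j\zeta_j\mathbf 1\{\hat s_j\ne s_j\}.
$$

Let $P_s$ be the law of the transcript under $\theta_s$, and let $\nu_s\in\mathcal N$ be its expected average design. Let $s^j$ denote $s$ with sign $j$ flipped. The KL divergence between two logistic labels is at most half the squared difference of their logits, times the largest slope between them. The chain rule therefore gives

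$$
\mathrm{KL}(P_s\|P_{s^j})\le\frac e8\,u_j^\top F_{\theta_0}(\nu_s)u_j.
$$

By (15), Pinsker's inequality and Jensen's inequality,

$$
\sum_j\zeta_j\,\mathrm{TV}(P_s,P_{s^j})\le\mathcal I^\star\sqrt{e/16}\le\mathcal I^\star/2.
$$

For uniform $s$, we have $\mathbb P(\hat s_j\ne s_j)\ge\frac12(1-\mathbb E_s\mathrm{TV}(P_s,P_{s^j}))$. The average regret on the cube is thus at least $\mathcal I^\star/(256e\,\eta n)$.

Finally, draw $\bar\theta$ uniformly from its allowed ball. The law of $\theta_s$ then has density at most $(1-\frac1{2d})^{-d}\le2$ relative to the prior in (i). This proves (i). $\blacksquare$

### D.2 Fixed Roll-Ins

A standard logistic variable has the law of $\tau g_1$, where $g_1$ is standard normal and $\tau/2$ is an independent variable with the Kolmogorov distribution (Andrews and Mallows, 1974). That distribution function is

$$
\frac{\sqrt{2\pi}}x\sum_{k\ge1}e^{-(2k-1)^2\pi^2/(8x^2)},
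$$

so $c_1:=\mathbb Ee^{\tau^{-2}}-1$ is a finite absolute constant.

A label can therefore be generated as the sign of $\langle\theta,\varphi_i\rangle+\tau_ig_i$. Reveal this real number and $\tau_i$ to the learner, which can only lower the Bayes regret.

Put $A=n\Sigma(\nu)$, $C=3(c_1+2)$, $\Omega=(CA)^{-1}$ and $W=W_{\theta_0}(CA)$. Use the prior $N(\theta_0,\Omega)$. Because $J_\theta$ is affine in $\theta$, the Bayes policy is $\pi_m$, where $m$ is the posterior mean. Its expected regret is $\mathbb EV(\theta)-\mathbb EV(m)$.

Given $(\varphi_i,\tau_i)_i$, the vector $m-\theta_0$ is a centered Gaussian with covariance

$$
\Omega-(\Omega^{-1}+Q)^{-1}\preceq\Omega,\qquad Q=\sum_i\tau_i^{-2}\varphi_i\varphi_i^\top.
$$

Apply (6), with no fixed matrix, to $X_i=aA^{-1/2}\varphi_i\varphi_i^\top A^{-1/2}$ and $s_i=\tau_i^{-2}$. It shows that $Q\preceq(c_1+2)A=\Omega^{-1}/3$ except with probability $de^{-2a}\le1/2$. On this event the covariance of $m$ is at most $\Omega/4$.

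By Gaussian comparison and convexity of $V$, the conditional mean of $V(m)-V(\theta_0)$ is at most $W/2$ on this event, and at most $W$ always. Since $\mathbb EV(\theta)-V(\theta_0)=W$, the Bayes regret is at least $W/4$.

It remains to restrict the prior. Let $X=\|\theta-\theta_0\|$, and let $R_0$ be the Bayes regret from the binary labels when the prior is conditioned on $X\le1$. It is attained by a policy $\pi_{m'}$ with $\|m'-\theta_0\|\le1$. Running that policy under the unrestricted prior and using (2) gives

$$
W/4\le R_0+2\,\mathbb E[X\mathbf 1\{X>1\}].
$$

Writing $\theta=\theta_0+\Omega^{1/2}g$, we have $CaX^2\le\|g\|^2$. Since $C\ge6$ and $a\ge d$,

$$
\mathbb E[X\mathbf 1\{X>1\}]\le\mathbb E\,e^{Ca(X^2-1)/4}\le2^{d/2}e^{-Ca/4}\le e^{-a}.
$$

The supremum in (ii) is at least $R_0$, which completes the proof. $\blacksquare$
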